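\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{The thinning identities that characterize\\ discrete stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete stability is defined by infinitely many distributional identities involving binomial thinning and Poisson translation. We determine exactly which identities are enough. Consider any system of equations, each stating that two finite sums of independent copies of a count variable, thinned with fixed probabilities, agree in distribution up to Poisson translation. Without moment assumptions, we give a necessary and sufficient condition for every solution to be discrete stable, in terms of the common zeros of the associated exponential sums. This is a count analog of Linnik's theorem on identically distributed linear forms. We also give the criterion for strict stability, and find all solutions of a single identity that equates a thinned sum with a translate of the variable itself. In particular, one of the defining identities already implies all the others, unless its thinning probability lies in an explicit countable set. The classification includes distributions with noninteger index above two, which the characterizations of Townes and Aldridge omit.
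\end{abstract}

\tableofcontents

\section{Introduction}

Binomial thinning, written $a\circ X$, and Poisson translation, written $X\oplus\mu$, play the roles of scale and location for count data \cite{SvH,JK}. A count variable $X$ is discrete stable with index $\alpha>0$ if, for every $\rho\in(0,1)$, independent copies of $X$ satisfy
\begin{equation}\label{eq:stable}
\rho\circ X_1+(1-\rho^\alpha)^{1/\alpha}\circ X_2\eqd X\oplus\mu
\end{equation}
for some real $\mu=\mu(\rho)$. Steutel and van Harn \cite{SvH} solved the strict case $\mu=0$. The main theorem of Townes \cite[Theorem 3.1]{Townes} shows that in general the probability generating function (PGF) is $\exp\{\delta(z-1)+\gamma(1-z)^\alpha\}$, with a logarithmic modification at $\alpha=1$. Aldridge \cite{Aldridge} independently reached the same family from identities for equally weighted sums of every length. Both characterizations assume infinitely many identities, and the proof in \cite{Townes} lets $\rho$ tend to one.

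For real-valued variables much less is needed. Marcinkiewicz \cite{Marcinkiewicz} showed that one nontrivial identity between two linear forms forces normality if all moments are finite. Linnik \cite{Linnik} dropped the moment assumption and found exactly which identities characterize the normal law, and Zinger \cite{Zinger} completed this by allowing the two forms to share their largest coefficient. When one form has a single term, the solutions are described by semistable laws \cite{KLR,RL,BH}. For count variables, Bouzar \cite{Bouzar} characterizes stable and semistable laws in the strict sense. We know of no count version of Linnik's criterion. One obstacle is that a PGF, unlike a characteristic function, can be the exponential of a polynomial of any degree \cite{PV}.

Here we obtain such a criterion for arbitrary systems of identities
\begin{equation}\label{eq:identity}
\sum_{i=1}^I a_i\circ X_i\eqd\Big(\sum_{j=1}^J b_j\circ X_j\Big)\oplus\mu,
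\qquad a_i,b_j\in(0,1].
\end{equation}
Theorem \ref{thm:main} gives a necessary and sufficient condition for all solutions to be discrete stable. The systems of Townes and Aldridge are two instances. The light tailed part of the criterion has an arithmetic feature: the exponential sums $\sum a_i^\lambda-\sum b_j^\lambda$ must not have two consecutive integers larger than one among their common zeros. Theorem \ref{thm:strict} treats $\mu=0$. Theorem \ref{thm:onesided} lists all solutions of $\sum a_i\circ X_i\eqd X\oplus\mu$ for $I\ge2$ and $a_i<1$. It shows, for example, that Equation \ref{eq:stable} for the single value $\rho=3^{-1/\alpha}$ implies it for every $\rho$.

To state these results we must also correct the range $\alpha\le2$ asserted in \cite{Townes,Aldridge}. Non-Poisson solutions of Equation \ref{eq:stable} exist for every noninteger $\alpha>2$ as well (Proposition \ref{prop:range}).

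The plan of transforming the functional equation on a logarithmic scale, and using positivity to locate its leading exponent, is Linnik's. Our constructions rest on positivity results of Fekete and P\'olya \cite{FP}, L\'evy \cite{Levy} and Hayman \cite{Hayman}.

\section{Preliminaries}

A count variable takes values in $\{0,1,\ldots\}$. The variables $X_1,X_2,\ldots$ are independent copies of $X$, and all thinnings are independent. The point mass at zero counts as a Poisson distribution.

\subsection{Generating functions, thinning and translation}

\begin{definition}
If $X$ has PGF $G$, its \textit{exponent} is $\psi(s)=\log g(s)$, where $g(s)=G(1-s)$ and $0\le s<1$. A function is \textit{valid} if it is the exponent of a count variable. The \textit{tail index} of $X$ is $\beta=\sup\{p\ge0:\E[X^p]<\infty\}$.
\end{definition}

An exponent is nonpositive and real analytic on $(0,1)$, and $\psi(0+)=\psi(0)=0$. It determines the distribution, and exponents add under independent sums.

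\begin{definition}\cite{SvH,JK}
For $a\in(0,1]$, the \textit{thinning} $a\circ X$ has exponent $\psi(as)$. For $\mu\in\mathbb R$, the \textit{Poisson translation} $X\oplus\mu$ has exponent $\psi(s)-\mu s$, whenever this is valid.
\end{definition}

\subsection{Signed jump rates}

If $\phi(1-z)=\sum_{n\ge1}\omega_n(z^n-1)$ with $\sum|\omega_n|<\infty$, we call the $\omega_n$ the \textit{rates} of $\phi$. Nonnegative rates give the compound Poisson distributions, which are exactly the discretely infinitely divisible ones \cite{Feller}. L\'evy \cite{Levy} observed that a valid function may have some negative rates. The next lemma combines a case of Hayman's theorem on exponentials of polynomials \cite{Hayman} with a theorem of Fekete and P\'olya \cite{FP}. We include proofs of both ingredients.

\begin{lemma}\label{lem:repair}
Suppose $\phi$ has real rates, and for some $d\ge2$ we have $\omega_{d-1}>0$, $\omega_d>0$ and $\omega_n\ge0$ for all $n>d$. Let $\delta^*(\phi)$ be the supremum of all real zeros of the polynomials
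\[A_n(\delta)=[z^n]\exp\Big(\delta z+\sum_{k\ge1}\omega_kz^k\Big),\qquad n\ge1.\]
Then $\delta^*(\phi)$ is finite, and $\phi(s)-\delta s$ is valid if and only if $\delta\ge\delta^*(\phi)$.
\end{lemma}

\begin{proof}
Validity means $A_n(\delta)\ge0$ for all $n$. Put $P(z)=\sum_{j=1}^d\omega_jz^j$.

\textbf{The coefficients of $e^P$ are eventually positive.} For large $n$ choose $R=R_n\to\infty$ with $RP'(R)=n$. Cauchy's formula gives
\[2\pi R^ne^{-P(R)}[z^n]e^{P(z)}=\int_{-\pi}^{\pi}\exp\Big\{\sum_{j=1}^d\omega_jR^j(e^{ij\theta}-1-ij\theta)\Big\}d\theta.\]
Let $v_j=1-\cos j\theta$. Then $v_j\le j^2v_1$ and $v_1\le2(v_d+v_{d-1})$. For large $R$, the real part of the expression in braces is therefore at most
\[-\tfrac12\big(\omega_dR^dv_d+\omega_{d-1}R^{d-1}v_{d-1}\big).\]
For some $c>0$, this is at most $-cR^d\theta^2$ when $|\theta|\le\pi/d$, and at most $-cR^{d-1}$ otherwise. Substitute $\theta=uR^{-d/2}$. By dominated convergence, $R^{d/2}$ times the integral tends to $\int_{\mathbb R}\exp(-d^2\omega_du^2/2)\,du>0$.

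\textbf{Some $\delta$ is valid.} From some degree on, the Taylor polynomials of $e^P$ have positive leading coefficients and form a nondecreasing sequence on $[0,\infty)$. They are thus all positive on a common half-line $[x_0,\infty)$, and they converge uniformly to $e^P>0$ on $[0,x_0]$. Hence $e^P=S+U$, where the polynomial $S$ is positive on $[0,\infty)$ and $U$ has nonnegative coefficients.

Up to a positive constant, $S$ is a product of factors $z+c$ with $c>0$ and factors $(z-u)^2+v^2$ with $u,v$ real and $v\ne0$. For $t>0$ and $x=n/t$,
\[[z^n]\,e^{tz}\big((z-u)^2+v^2\big)=\frac{t^n}{n!}\Big((x-u)^2+v^2-\frac xt\Big).\]
This is nonnegative for all $n$ once $t\ge\sup_{x\ge0}x/((x-u)^2+v^2)$. So for large $\delta$, both $e^{\delta z}S(z)$ and $e^{\delta z+P(z)}$ have nonnegative coefficients. Multiplying by $\exp(\sum_{n>d}\omega_nz^n)$ preserves this.

\textbf{The threshold.} If $\delta_0$ is valid and $\delta>\delta_0$, then $A_n(\delta)\ge(\delta-\delta_0)^n/n!>0$. Since $A_1(-\omega_1)=0$, we get $-\omega_1\le\delta^*\le\delta_0$. Conversely, each $A_n$ has a positive leading coefficient, so it is nonnegative on $[\delta^*,\infty)$.
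\end{proof}

We will apply the lemma to combinations of the linearly independent functions $s^\lambda\log^js$ with $\re\lambda>0$. For $n>\re\lambda$, the rates of $s^\lambda$ are
\begin{equation}\label{eq:rates}
\omega_n=\frac{\Gamma(n-\lambda)}{\Gamma(-\lambda)\,n!}=\frac{n^{-1-\lambda}}{\Gamma(-\lambda)}\big(1+o(1)\big).
\end{equation}
The error term is analytic and tends to zero locally uniformly in $\lambda$, so we may differentiate in $\lambda$. Recall that $1/\Gamma(-\lambda)$ has simple zeros at the positive integers. For real $\alpha>0$, the rates of $s^\alpha\log^js$ therefore satisfy, with a real constant $c\neq0$,
\begin{equation}\label{eq:lograte}
\omega_n\sim
\begin{cases}
c\,n^{-1-\alpha}(\log n)^j&\alpha\text{ not an integer},\ j\ge0\\
c\,n^{-1-\alpha}(\log n)^{j-1}&\alpha\text{ an integer},\ j\ge1.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:poly}
If a polynomial $\psi(s)=\sum_{k=1}^dc_k(-s)^k$ of degree $d\ge2$ is valid, then $c_d>0$ and $c_{d-1}\ne0$.
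\end{lemma}

\begin{proof}
The PGF is $G=e^P$ with $P(z)=\sum c_k(z-1)^k$. It is entire with nonnegative coefficients. So $G\ge1$ on $[1,\infty)$, which gives $c_d>0$, and also $\re P(z)\le P(|z|)$. If $c_{d-1}=0$, then
\[\re P(Re^{2\pi i/d})-P(R)=dc_d\big(1-\cos(2\pi/d)\big)R^{d-1}+O(R^{d-2}).\]
This is positive for large $R$, a contradiction.
\end{proof}

\subsection{Mellin transforms}

For $f$ bounded and continuous on $(0,1/2]$, let
\[M_f(\lambda)=\int_0^{1/2}f(s)s^{-\lambda-1}ds,\qquad\re\lambda<0.\]
We use the same symbol for meromorphic continuations. If $f=O(s^p)$ at zero, then $M_f$ is analytic for $\re\lambda<p$. For $\re\zeta>0$, the transform of $s^\zeta\log^js$ is $\partial_\zeta^j[2^{\lambda-\zeta}/(\zeta-\lambda)]$. Its only pole is at $\zeta$, with principal part $-j!/(\lambda-\zeta)^{j+1}$.

Let $\mathcal E$ be the ring of entire functions of exponential type. For $c\in(0,1]$,
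\begin{equation}\label{eq:scale}
M_{f(c\,\cdot)}(\lambda)-c^\lambda M_f(\lambda)=-c^\lambda\int_{c/2}^{1/2}f(s)s^{-\lambda-1}ds\in\mathcal E.
\end{equation}
We use three classical theorems.
\begin{enumerate}[label=(\roman*)]
\item Landau \cite{Widder}: if $f\ge0$ and the integral $M_f$ has a finite abscissa of convergence, then $M_f$ is singular at that real point.
\item Lindel\"of \cite{Levin}: an entire quotient of two members of $\mathcal E$ belongs to $\mathcal E$.
\item Paley--Wiener \cite{Levin}: a function in $L^2(\mathbb R)$ whose Fourier transform extends to a member of $\mathcal E$ has compact support.
\end{enumerate}

\begin{lemma}\label{lem:finite}
Let $f$ be real analytic on $(0,1)$ and bounded near zero. Suppose $M_f$ is a quotient of members of $\mathcal E$ and has finitely many poles $\zeta$, all with $\re\zeta>0$. Then $f(s)=\sum_\zeta s^\zeta P_\zeta(\log s)$, where $P_\zeta$ is a polynomial whose degree is less than the order of the pole.
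\end{lemma}

\begin{proof}
Subtract from $f$ the sum of this form whose transform has the same principal parts, and call the difference $h$. Then $M_h$ is entire, so $M_h\in\mathcal E$ by (ii). Since
\[M_h(-1+it)=\int_{\log2}^\infty h(e^{-u})e^{-u}e^{itu}du,\]
(iii) shows that $h$ vanishes near zero. By analyticity, $h=0$ on $(0,1)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $X$ have exponent $\psi$ and tail index $\beta$, and suppose $M_\psi$ is meromorphic on $\mathbb C$. Then $\beta>0$, and all poles with $\re\lambda<\beta$ are simple and lie at positive integers. If $\beta<\infty$, then $\beta$ is a pole, and its order is at least two if $\beta$ is an integer.
\end{lemma}

\begin{proof}
\textbf{A finite moment.} Since $\psi(0+)=0$, we have $\lambda M_\psi(\lambda)\to0$ as $\lambda\uparrow0$, so zero is not a pole. By Landau's theorem for $-\psi$, the integral $M_\psi(p)$ converges for some $p\in(0,1)$. Now $0\le1-g\le-\psi$, and for $n\ge1$,
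\[\int_0^1\big(1-(1-s)^n\big)s^{-p-1}ds\ge(1-e^{-1})(n^p-1)/p.\]
Hence $\E[X^p]<\infty$.

\textbf{Poles to the left of $\beta$.} Take any noninteger $p\in(0,\beta)$ and let $k=\lfloor p\rfloor$. Taylor's theorem gives
\[\Big|(1-s)^n-\sum_{j\le k}\binom nj(-s)^j\Big|\le2\min\{(ns)^k,(ns)^{k+1}\}\le2(ns)^p.\]
Thus $g=T+O(s^p)$ for a polynomial $T$ with $T(0)=1$. The derivative of $\log y-y$ is $O(|y-1|)$ near $y=1$. With $p'=p+\min(1,p)$, it follows that
\begin{equation}\label{eq:compare}
\psi-g=\log T-T+O(s^{p'})=\text{polynomial}+O(s^{p'}),\qquad s\downarrow0.
\end{equation}
In particular, $\psi$ is a polynomial without constant term plus $O(s^p)$. Letting $p\uparrow\beta$ proves the claim for $\re\lambda<\beta$.

\textbf{The pole at $\beta$.} Suppose $\beta<\infty$. Choose $p$ so that $p'>\beta$, and then an integer $N>p'$. Put
\[\Pi(\lambda)=\prod_{j=0}^{N-1}(j-\lambda),\qquad H(\lambda)=\int_0^{1/2}(-s)^Ng^{(N)}(s)s^{-\lambda-1}ds.\]
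We have $(-s)^jg^{(j)}(s)=j!\Pr(s\circ X=j)\in[0,j!]$. So for $\re\lambda<0$ we may integrate by parts $N$ times with no boundary terms at zero. This shows that $H-\Pi M_g$ is entire. By Equation \ref{eq:compare}, $\Pi(M_\psi-M_g)$ is analytic for $\re\lambda<p'$, and hence so is $\Pi M_\psi-H$.

For real $\lambda\in(0,N)$, the beta integral gives
\[\frac{n!}{(n-N)!}\int_0^{1/2}(1-s)^{n-N}s^{N-\lambda-1}ds\sim\Gamma(N-\lambda)n^\lambda,\qquad n\to\infty.\]
So the integral $H(\lambda)$ converges exactly when $\E[X^\lambda]<\infty$, and its abscissa of convergence is $\beta$. By Landau's theorem, $\Pi M_\psi$ has a pole at $\beta$. If $\beta$ is an integer, then $\Pi(\beta)=0$, so the pole of $M_\psi$ is multiple.
\end{proof}

\section{Characterizing discrete stability}

\subsection{Thinning identities and their roots}

\begin{definition}
A \textit{thinning identity} is Equation \ref{eq:identity} for two fixed finite lists $(a_i)$ and $(b_j)$ in $(0,1]$ that are not permutations of each other. A \textit{system} is any nonempty collection of thinning identities. A count variable is a \textit{solution} if it satisfies each identity for some $\mu\in\mathbb R$, which may depend on the identity. It is a \textit{strict solution} if every $\mu$ is zero.
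\end{definition}

\begin{definition}\cite{Townes}
A count variable is \textit{discrete stable with index} $\alpha>0$ if it solves the system $\mathcal T_\alpha$ formed by Equation \ref{eq:stable} for all $\rho\in(0,1)$. It is \textit{(strictly) discrete stable} if it is a (strict) solution of $\mathcal T_\alpha$ for some $\alpha>0$.
\end{definition}

In terms of exponents, Equation \ref{eq:identity} says
\begin{equation}\label{eq:functional}
\sum_i\psi(a_is)-\sum_j\psi(b_js)=-\mu s,\qquad0\le s<1.
\end{equation}
Poisson variables solve every system, so we regard them as having every index.

\begin{definition}
The \textit{symbol} of an identity is $\sigma(\lambda)=\sum_ia_i^\lambda-\sum_jb_j^\lambda$, $\lambda\in\mathbb C$. For a system, let $m(\lambda)$ be the smallest order of vanishing at $\lambda$ among its symbols. We call $\lambda$ a \textit{root} if $m(\lambda)\ge1$, and a \textit{simple} root if $m(\lambda)=1$. A \textit{positive} root is a root in $(0,\infty)$. A positive root is \textit{heavy} unless it is simple and belongs to $\{2,3,\ldots\}$.
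\end{definition}

A symbol is a nonzero real exponential sum, so there are finitely many positive roots. The left side of Equation \ref{eq:functional} sends $s^\lambda$ to $\sigma(\lambda)s^\lambda$. Differentiating in $\lambda$ shows that
\begin{equation}\label{eq:formal}
\begin{aligned}
&s^\lambda\log^js\text{ satisfies Equation \ref{eq:functional} with }\mu=0&&\text{if }j<m(\lambda),\\
&s\log^js\text{ satisfies Equation \ref{eq:functional} for some }\mu&&\text{if }j\le m(1).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:poles}
Let $X$ solve a system.
\begin{enumerate}[label=(\roman*)]
\item $M_\psi$ is a quotient of members of $\mathcal E$. Its pole order is at most $m(\lambda)$ at each $\lambda\ne1$, and at most $m(1)+1$ at one. For a strict solution, the bound at one is $m(1)$.
\item If $\beta<\infty$, then $\beta$ is a heavy root.
\item If $\beta=\infty$, then $\psi$ is a polynomial, and $s^k$ can occur in it only if $k=1$ or $k$ is a root. For a strict solution, $k$ must be a root.
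\end{enumerate}
\end{proposition}

\begin{proof}
For each identity, Equations \ref{eq:scale} and \ref{eq:functional} give
\[\sigma(\lambda)M_\psi(\lambda)+\frac{\mu\,2^{\lambda-1}}{1-\lambda}\in\mathcal E.\]
This proves (i), and (ii) then follows from Lemma \ref{lem:tail}. If $\beta=\infty$, the same lemma shows that all poles are simple and lie at positive integers. By (i) they lie among the finitely many values of $k$ allowed in (iii). Now apply Lemma \ref{lem:finite}.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $w_l>0$ and $c_l\in(0,1)$ be finitely many numbers with $\sum w_lc_l^\alpha=1$, where $\alpha>0$. Then $\alpha$ is the only real zero of $\sum w_lc_l^\lambda-1$, and there is no zero with $\re\lambda>\alpha$. The point $\alpha+it$ is a zero exactly when $c_l^{it}=1$ for all $l$, and such zeros are simple.
\end{lemma}

\begin{proof}
The sum is strictly decreasing on the real line. The triangle inequality and its equality case locate the zeros with $\re\lambda\ge\alpha$. The derivative at each of them is $\sum w_lc_l^\alpha\log c_l<0$.
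\end{proof}

\subsection{A necessary and sufficient condition}

Write $e_\lambda(s)=s^\lambda$ for $\lambda\ne1$, and $e_1(s)=s\log s$.

\begin{theorem}\label{thm:main}
Every solution of a system of thinning identities is discrete stable if and only if one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item All positive roots, if there are any, are simple and belong to $\{2,3,\ldots\}$, and no two of them are consecutive integers.
\item There is exactly one positive root $\alpha$. It is simple, it is not in $\{2,3,\ldots\}$, and every other complex root has real part less than $\alpha$.
\end{enumerate}
Under (A), the solutions are the Poisson distributions if $2$ is not a root. If $2$ is a root, they are the distributions with exponent $-\delta s+\gamma s^2$, that is, the Hermite and Poisson distributions. Under (B), the solutions are the count distributions with exponent
\begin{equation}\label{eq:form}
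\psi(s)=-\delta s+\gamma e_\alpha(s),\qquad\gamma,\delta\in\mathbb R,
\end{equation}
and these are exactly the discrete stable distributions with index $\alpha$.
\end{theorem}

Appendix \ref{app:main} contains the proof. By Lemma \ref{lem:roots}, $\mathcal T_\alpha$ satisfies (A) if $\alpha\in\{2,3,\ldots\}$, and (B) otherwise. This special case recovers the form of the PGF in \cite{Townes}.

To illustrate (A), let $S_n=X_1+\cdots+X_n$ and consider separately the identities
\[\tfrac14\circ S_{64}+X_{65}\eqd\big(\tfrac12\circ S_{20}\big)\oplus\mu,
\qquad
\tfrac14\circ S_{32}+X_{33}\eqd\big(\tfrac12\circ S_{12}\big)\oplus\mu.\]
With $x=2^{-\lambda}$, their symbols are $(4x-1)(16x-1)$ and $(4x-1)(8x-1)$. The first has positive roots $2$ and $4$, so it characterizes the Hermite and Poisson distributions. The second has positive roots $2$ and $3$, so it does not, although all of its solutions have finite moments of every order by Proposition \ref{prop:poles}.

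\begin{theorem}\label{thm:strict}
Every strict solution of a system is strictly discrete stable if and only if one of the following holds.
\begin{enumerate}[label=(S\arabic*)]
\item There is no root in $(0,1]$.
\item All positive roots are simple integers, one of them is $1$, and no two are consecutive.
\item Condition (B) holds with $\alpha<1$.
\end{enumerate}
The strict solutions are then, respectively, the point mass at zero, the Poisson distributions, and the distributions with exponent $\gamma s^\alpha$, $\gamma\le0$.
\end{theorem}

This is proved in Appendix \ref{app:strict}.

\subsection{The parameter range}

It remains to say which functions in Equation \ref{eq:form} are valid. Let $N_\alpha=\max(2,\lfloor\alpha\rfloor+1)$.

\begin{lemma}\label{lem:sign}
Let $\alpha>0$ and $q\in(0,1)$. If $\psi$ is valid and $\psi(qs)-q^\alpha\psi(s)$ is a constant multiple of $s$, then $(-1)^n\psi^{(n)}\ge0$ on $(0,1)$ for all $n\ge N_\alpha$.
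\end{lemma}

\begin{proof}
For $j\ge2$, the function $s^{j-\alpha}\psi^{(j)}(s)$ is invariant under $s\mapsto qs$. So $s^j\psi^{(j)}(s)=O(s^\alpha)$ at zero. Integrating $\psi''$ gives $s\psi'(s)=O(s^\eta)$ for every $\eta<\min(1,\alpha)$. Since $n\ge N_\alpha$, we can choose such an $\eta$ with $n\eta>\alpha$.

Differentiate $g=e^\psi$ $n$ times. The difference $s^ng^{(n)}/g-s^n\psi^{(n)}$ is a linear combination of products of two or more factors $s^j\psi^{(j)}$, whose orders $j$ sum to $n$. Each product is $O(s^{\alpha+\eta})$ or $O(s^{n\eta})$. Hence
\[(-1)^ns^{n-\alpha}\psi^{(n)}(s)=(-1)^ns^{n-\alpha}g^{(n)}(s)/g(s)+o(1),\qquad s\downarrow0.\]
The first term on the right is nonnegative. Replace $s$ by $q^ks$, which leaves the left side unchanged, and let $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:range}
For $\alpha>0$ and $\gamma\ne0$, the function $-\delta s+\gamma e_\alpha(s)$ is valid exactly in the following cases:
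\begin{enumerate}[label=(\roman*)]
\item $\alpha<1$, $\gamma<0$ and $\delta\ge\alpha\gamma$;
\item $1\le\alpha\le2$, $\gamma>0$ and $\delta\ge\alpha\gamma$;
\item $\alpha>2$ is not an integer, $\gamma\,\Gamma(-\alpha)>0$, and $\delta$ is at least the finite number $\delta^*(\gamma s^\alpha)$.
\end{enumerate}
The distributions in (iii) are not discretely infinitely divisible.
\end{proposition}

\begin{proof}
Lemma \ref{lem:poly} excludes $\alpha\in\{3,4,\ldots\}$ and gives $\gamma>0$ for $\alpha=2$. Lemma \ref{lem:sign} gives the sign of $\gamma$ in the other cases, since $e_1''=1/s$ and $(-1)^ne_\alpha^{(n)}=s^{\alpha-n}\Gamma(n-\alpha)/\Gamma(-\alpha)$ for noninteger $\alpha$.

Assume $\gamma$ has this sign. For $\alpha\le2$, all rates with $n\ge2$ are nonnegative. The remaining rate $\delta-\alpha\gamma$ must equal $\Pr(X=1)/\Pr(X=0)$, which gives (i) and (ii). For noninteger $\alpha>2$, the rates are eventually positive by Equation \ref{eq:rates}, and Lemma \ref{lem:repair} gives (iii). In that case $\sum n(n-1)\omega_n=\psi''(0+)=0$, so some rate is negative.
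\end{proof}

Cases (i) and (ii) are due to \cite{Townes,Aldridge}. The September 2025 versions of both papers exclude case (iii). The argument in \cite[Appendix A]{Townes} infers that a variable is Poisson from the equality of its mean and variance, but the distributions in (iii) also have that property. The argument in \cite[Lemma 4.1]{Aldridge} divides a negative Poisson translation among several summands, and the translated summands need not exist.

\section{One-sided identities and tail behavior}

\subsection{All solutions of a one-sided identity}

Let $I\ge2$ and $a_1,\ldots,a_I\in(0,1)$, and define $\alpha>0$ by $\sum a_i^\alpha=1$. We solve the single identity
\begin{equation}\label{eq:onesided}
a_1\circ X_1+\cdots+a_I\circ X_I\eqd X\oplus\mu.
\end{equation}
Call the weights \textit{lattice} if every ratio $\log a_i/\log a_j$ is rational. They then generate a multiplicative group $\{q^k:k\in\mathbb Z\}$ with $q\in(0,1)$. The representation below is modeled on the L\'evy measures of semistable laws \cite{RL,BH,Bouzar}. Put
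\[K_\alpha(s,x)=
\begin{cases}
e^{-sx}-1+sxe^{-x}&\alpha<2\\
e^{-sx}-\sum_{0\le j<\alpha}(-sx)^j/j!&\alpha>2.
\end{cases}\]

\begin{theorem}\label{thm:onesided}
If $\alpha\in\{2,3,\ldots\}$ or the weights are not lattice, the solutions of Equation \ref{eq:onesided} are exactly the discrete stable distributions with index $\alpha$. Otherwise they are exactly the distributions with exponent
\[\psi(s)=-\delta s+\phi_\nu(s),\qquad\phi_\nu(s)=\int_0^\infty K_\alpha(s,x)\,\nu(dx).\]
Here $\nu$ is any nonnegative measure on $(0,\infty)$ that is finite on compact sets and satisfies $\nu(qB)=q^{-\alpha}\nu(B)$ for all Borel sets $B$. The constraint on $\delta$ is $\delta\ge0$ if $\alpha<2$ or $\nu=0$, and $\delta\ge\delta^*(\phi_\nu)$ otherwise.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{lem:roots} and Theorem \ref{thm:main}. Assume the weights are lattice and $\alpha\notin\{2,3,\ldots\}$. Write $N=N_\alpha$.

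\textbf{The listed functions give solutions.} The scaling of $\nu$ makes $x^p$ integrable near zero for $p>\alpha$, and near infinity for $p<\alpha$. The kernel is $O(x^N)$ at zero. At infinity it is bounded if $\alpha<2$, and $O(x^{\lfloor\alpha\rfloor})$ if $\alpha>2$. So $\phi_\nu$ is well defined.

We have $\int f(qx)\nu(dx)=q^\alpha\int f(x)\nu(dx)$ for integrable $f$. Also $K_\alpha(qs,x)-K_\alpha(s,qx)$ is either zero or $qsx(e^{-x}-e^{-qx})$. Hence $\phi_\nu(qs)-q^\alpha\phi_\nu(s)$ is a multiple of $s$. By iteration, so is $\phi_\nu(a_is)-a_i^\alpha\phi_\nu(s)$. Summing over $i$ gives Equation \ref{eq:functional}.

For $n\ge N$, the rates of $\phi_\nu$ are $\omega_n=\int(e^{-x}x^n/n!)\,\nu(dx)$. They are positive if $\nu\ne0$, and their sum is at most $\int\min(1,x^N)\,\nu(dx)<\infty$. If $\alpha<2$, then $N=2$ and $\omega_1=0$, so validity is equivalent to $\delta\ge0$. The same holds if $\nu=0$. In the remaining case, apply Lemma \ref{lem:repair}.

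\textbf{Every solution is listed.} By Proposition \ref{prop:poles}, a solution is Poisson or has $\beta=\alpha$. In the latter case, that proposition and Lemmas \ref{lem:tail} and \ref{lem:roots} show that the poles of $(\lambda-1)M_\psi$ are simple and lie among the points $\alpha+2\pi ik/\log q$, $k\in\mathbb Z$. So $(q^\lambda-q^\alpha)M_\psi$ has no pole except possibly a simple one at $\lambda=1$. By Equation \ref{eq:scale} and Lemma \ref{lem:finite}, $\psi(qs)-q^\alpha\psi(s)$ is a multiple of $s$.

Thus $h=(-1)^N\psi^{(N)}$ satisfies $h(qs)=q^{\alpha-N}h(s)$. This relation extends $h$ smoothly to $(0,\infty)$. The extension is completely monotone by Lemma \ref{lem:sign}, and it vanishes at infinity. By Bernstein's theorem \cite{Widder}, it is the Laplace transform of a unique nonnegative measure on $(0,\infty)$, which we write as $x^N\nu(dx)$. Uniqueness gives $\nu(qB)=q^{-\alpha}\nu(B)$.

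Now $\psi$ and $\phi_\nu$ have the same $N$th derivative, so $\psi-\phi_\nu=\sum_{j<N}c_js^j$. The scaling relations force $(q^j-q^\alpha)c_j=0$, and hence $c_j=0$, for $j\ne1$. The constraint on $\delta=-c_1$ was established above.
\end{proof}

\begin{corollary}\label{cor:single}
Fix $\alpha>0$ and $\rho\in(0,1)$, and let $u=\rho^\alpha$. Equation \ref{eq:stable} for this one $\rho$ forces $X$ to be discrete stable if and only if $\alpha\in\{2,3,\ldots\}$ or $\log u/\log(1-u)$ is irrational. In that case $X$ has index $\alpha$. In particular, any rational $u\ne1/2$ suffices.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:roots} with Theorem \ref{thm:main}. If $u$ is rational, then $u$ and $1-u$ have the same reduced denominator. So $u^j=(1-u)^k$ with positive integers $j,k$ forces $j=k$ and $u=1/2$.
\end{proof}

Similarly, among the identities $a_n\circ S_n\eqd X\oplus\mu_n$ of \cite{Aldridge}, the cases $n=2,3$ suffice for any $a_2,a_3\in(0,1]$. Either the two symbols have no common positive zero, or that zero is simple and is their only common zero, because $\log2/\log3$ is irrational.

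\subsection{Generic weights}

For generic weights, the condition on complex roots in (B) reduces to a condition on signs.

\begin{corollary}
Write the symbol of a single identity as $\sigma(\lambda)=\sum_{l=0}^Lk_lc_l^\lambda$, with $c_0>\cdots>c_L$ and nonzero integers $k_l$. Suppose the numbers $\log(c_l/c_0)$, $1\le l\le L$, are linearly independent over $\mathbb Q$. Then (B) holds if and only if $L\ge2$, $k_0k_l<0$ for all $l\ge1$, and $\sigma$ has a positive zero outside $\{2,3,\ldots\}$.
\end{corollary}

\begin{proof}
We may assume $k_0>0$ and $\sigma(\alpha)=0$ for some $\alpha>0$. If all other $k_l$ are negative, apply Lemma \ref{lem:roots} to $-\sigma(\lambda)/(k_0c_0^\lambda)$. Otherwise, the function $\tau(\lambda)=k_0-\sum_{l\ge1}|k_l|(c_l/c_0)^\lambda$ is negative at $\alpha$, so it vanishes at some $\alpha'>\alpha$. Kronecker's approximation theorem gives real $t_n$ with $(c_l/c_0)^{it_n}\to-k_l/|k_l|$ for every $l\ge1$. Then $c_0^{-\lambda-it_n}\sigma(\lambda+it_n)\to\tau(\lambda)$ locally uniformly. By Hurwitz's theorem, $\sigma$ has zeros with real part arbitrarily close to $\alpha'$, so (B) fails.
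\end{proof}

\subsection{Possible tail indices}

Even when the criterion fails, the roots determine which tails can occur.

\begin{corollary}
For any system, the finite tail indices of its solutions are exactly its heavy roots.
\end{corollary}

\begin{proof}
One inclusion is Proposition \ref{prop:poles}. Given a heavy root $\alpha$, take $\phi=\pm s^\alpha$ if $\alpha$ is not an integer, and $\phi=\pm s^\alpha\log s$ if it is. By Equation \ref{eq:lograte}, one sign makes the rates eventually positive. By Lemma \ref{lem:repair} and (\ref{eq:formal}), $\phi(s)-\delta s$ is the exponent of a solution for large $\delta$. The only pole of its transform that is noninteger or multiple is $\alpha$. So $\beta=\alpha$ by Lemma \ref{lem:tail}.
\end{proof}

\section{Discussion}

Whether a system of thinning identities characterizes discrete stability is decided by the common zeros of its symbols. The proof has two parts. Positivity of the probabilities forces the leading nonpolynomial term of an exponent to come from a real root. In the other direction, a large Poisson translation makes any exponent with summable, eventually positive rates valid, however negative its first rates may be. The second fact has no counterpart for ordinary location shifts, and it explains why solutions need not be infinitely divisible.

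Several questions remain. For general two-sided systems that fail the criterion, we have found the possible tail indices but not every solution. The threshold $\delta^*$ is given as a supremum of polynomial zeros, and we have no closed form for it when $\alpha>2$. Random weights and infinite sums are not covered by our argument.

\begin{thebibliography}{99}

\bibitem{Aldridge} M. Aldridge. Discrete broadly stable distributions. arXiv:2509.12070, September 2025.

\bibitem{BH} M. Ben Alaya and T. Huillet. On a functional equation generalizing the class of semistable distributions. \textit{Ann. Inst. Statist. Math.}, 57, 2005.

\bibitem{Bouzar} N. Bouzar. Characterizations of $\mathcal F$-stable and $\mathcal F$-semistable distributions. \textit{Probab. Math. Statist.}, 33(1):149--174, 2013.

\bibitem{FP} M. Fekete and G. P\'olya. \"Uber ein Problem von Laguerre. \textit{Rend. Circ. Mat. Palermo}, 34:89--120, 1912.

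\bibitem{Feller} W. Feller. \textit{An Introduction to Probability Theory and Its Applications}, volume 1. Wiley, 1968.

\bibitem{Hayman} W. K. Hayman. A generalisation of Stirling's formula. \textit{J. Reine Angew. Math.}, 196:67--95, 1956.

\bibitem{JK} B. J{\o}rgensen and C. C. Kokonendji. Discrete dispersion models and their Tweedie asymptotics. \textit{AStA Adv. Stat. Anal.}, 100(1):43--78, 2016.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao. \textit{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{Levin} B. Ya. Levin. \textit{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{Levy} P. L\'evy. Sur les exponentielles de polyn\^omes et sur l'arithm\'etique des produits de lois de Poisson. \textit{Ann. Sci. \'Ecole Norm. Sup.}, 54:231--292, 1937.

\bibitem{Linnik} Yu. V. Linnik. Linear forms and statistical criteria, I and II. \textit{Ukrain. Mat. Zh.}, 5:207--243, 247--290, 1953.

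\bibitem{Marcinkiewicz} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \textit{Math. Z.}, 44:612--618, 1939.

\bibitem{PV} P. Puig and J. Valero. Characterization of count data distributions involving additivity and binomial subsampling. \textit{Bernoulli}, 13(2):544--555, 2007.

\bibitem{RL} B. Ramachandran and K.-S. Lau. \textit{Functional Equations in Probability Theory}. Academic Press, 1991.

\bibitem{SvH} F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. \textit{Ann. Probab.}, 7(5):893--899, 1979.

\bibitem{Townes} F. W. Townes. Broadly discrete stable distributions. arXiv:2509.05497, September 2025.

\bibitem{Widder} D. V. Widder. \textit{The Laplace Transform}. Princeton University Press, 1941.

\bibitem{Zinger} A. A. Zinger. On samples with identically distributed linear statistics. \textit{Teor. Veroyatnost. i Primenen.}, 20(3):668--672, 1975.

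\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The conditions are sufficient}

\textbf{Case (A).} There is no heavy root. By Proposition \ref{prop:poles}, the exponent of a solution is a polynomial in which $s^k$, $k\ge2$, occurs only if $k$ is a root. If its degree were $d\ge3$, Lemma \ref{lem:poly} would make both $d-1$ and $d$ roots. Hence $\psi(s)=-\delta s+\gamma s^2$, with $\gamma=0$ unless $2$ is a root.

\textbf{Case (B).} If $\beta=\infty$, Proposition \ref{prop:poles} shows that $\psi$ is linear. Otherwise $\beta=\alpha$. By Lemma \ref{lem:tail}, a pole of $M_\psi$ with $\re\lambda<\alpha$ is a positive integer. It is not a root, so it equals $1$. A pole with $\re\lambda\ge\alpha$ equals $\alpha$ or $1$, by (B) and Proposition \ref{prop:poles}. These poles are at most simple if $\alpha\ne1$, and the pole is at most double if $\alpha=1$. Lemma \ref{lem:finite} gives Equation \ref{eq:form}. The coefficients are real because $\psi$ is real.

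In both cases, every valid function of the stated form solves the system, by (\ref{eq:formal}). Now apply what we have proved to $\mathcal T_\alpha$, which satisfies (A) or (B) and has $\alpha$ as its only positive root. It follows that the solutions just found are discrete stable. It also follows that the exponent of every discrete stable distribution has the form $-\delta s+\gamma e_{\alpha'}(s)$ for some $\alpha'>0$.

\subsection{The conditions are necessary}

Suppose neither (A) nor (B) holds. In each case below we choose a real function $\phi$ that meets the hypotheses of Lemma \ref{lem:repair} and, by (\ref{eq:formal}), satisfies Equation \ref{eq:functional} for every identity of the system.

\textbf{Case of a multiple positive root $\alpha$.} Take $\phi=\pm s^\alpha\log s$ if $\alpha\ne1$, and $\phi=\pm s\log^2s$ if $\alpha=1$. By Equation \ref{eq:lograte}, one sign makes the rates eventually positive.

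\textbf{Case of simple positive roots, all in $\{2,3,\ldots\}$.} Since (A) fails, $d-1$ and $d$ are roots for some $d\ge3$. Take
\begin{equation}\label{eq:pair}
\phi(s)=(-s)^d+(d+1)(-s)^{d-1}.
\end{equation}
Then $\omega_{d-1}=\omega_d=1$, and all later rates vanish.

\textbf{Case of simple positive roots, not all in $\{2,3,\ldots\}$.} Let $\alpha$ be the smallest positive root outside that set. Since (B) fails, there is a root $\lambda\ne\alpha$ with $\re\lambda\ge\alpha$ or $\lambda\in\{2,3,\ldots\}$. Either way, the rates of $e_\lambda$ are $O(n^{-1-\alpha})$, by Equations \ref{eq:rates} and \ref{eq:lograte}. For one choice of sign, the rates of $\pm e_\alpha$ are asymptotic to $cn^{-1-\alpha}$ with $c>0$. So for small $\varepsilon>0$, the rates of
\[\phi=\pm e_\alpha+\varepsilon\re e_\lambda\]
are eventually positive.

In all three cases, Lemma \ref{lem:repair} shows that $\phi(s)-\delta s$ is the exponent of a solution for large $\delta$. By linear independence of the functions $s^\lambda\log^js$, it is not a linear combination of $s$ and a single $e_{\alpha'}$ with $\alpha'>0$. This solution is therefore not discrete stable. \qed

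\section{Proof of Theorem \ref{thm:strict}}\label{app:strict}

\subsection{The conditions are sufficient}

Let $X$ be a strict solution. By Proposition \ref{prop:poles}, the pole order of $M_\psi$ is at most $m(\lambda)$ at every $\lambda$.

\textbf{Case (S1).} Suppose $\Pr(X\ge1)>0$. Since $-\psi(s)\ge1-g(s)\ge s\Pr(X\ge1)$, the abscissa of convergence of $M_{-\psi}$ lies in $[0,1]$. It is a pole by Landau's theorem, and it is not zero by Lemma \ref{lem:tail}. So it is a root in $(0,1]$, a contradiction.

\textbf{Case (S2).} No pole in $(0,\infty)$ is noninteger or multiple, so $\beta=\infty$ by Lemma \ref{lem:tail}. Thus $\psi$ is a polynomial in which $s^k$ occurs only if $k$ is a root. Lemma \ref{lem:poly} excludes every degree $d\ge2$, so $X$ is Poisson.

\textbf{Case (S3).} Equation \ref{eq:form} holds by Theorem \ref{thm:main}. Since $1$ is not a root, it is not a pole, so $\delta=0$. Then $\gamma\le0$ because $\psi\le0$.

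In each case the listed distributions are strict solutions, by (\ref{eq:formal}). The system $\mathcal T_\alpha$ satisfies (S1), (S2) or (S3) according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. So the strictly discrete stable exponents are exactly $\gamma s^{\alpha'}$ with $\gamma\le0$ and $0<\alpha'\le1$, as in \cite{SvH}. These include all the listed solutions.

\subsection{The conditions are necessary}

Suppose all three conditions fail, and let $\alpha\le1$ be the smallest positive root.

\textbf{Case of $\alpha<1$.} If $\alpha$ is multiple, let $\chi=\pm s^\alpha\log s$, with the sign that makes its rates eventually positive. Otherwise there is a root $\lambda\ne\alpha$ with $\re\lambda\ge\alpha$, and we let $\chi=\re s^\lambda$, whose rates are $O(n^{-1-\alpha})$. All rates of $-s^\alpha$ are positive, and they are asymptotic to a positive multiple of $n^{-1-\alpha}$. For large $C$, the function $\chi-Cs^\alpha$ therefore has nonnegative rates. By (\ref{eq:formal}), it is the exponent of a strict solution.

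\textbf{Case of $\alpha=1$.} Since (S2) fails, there is a multiple positive root $\lambda\ge1$, or a noninteger positive root $\lambda>1$, or a pair of integer roots $d-1,d$ with $d\ge2$. Take $\phi$ to be $\pm s^\lambda\log s$, or $\pm s^\lambda$, or the polynomial in Equation \ref{eq:pair}, respectively, with the sign chosen so that Lemma \ref{lem:repair} applies. Then $\phi(s)-\delta s$ is valid for large $\delta$. It gives a strict solution by (\ref{eq:formal}), because $1$ is a root.

In neither case does the exponent have the form $\gamma s^{\alpha'}$ with $0<\alpha'\le1$. So the solution is not strictly discrete stable. \qed

\end{document}
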